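# ON THE SELF-STABILIZATION OF PERTURBED LORA ON ARBITRARY LEAST-SQUARES LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The factors of low-rank adaptation (LoRA) can grow without bound during training. General convergence guarantees either assume that this does not happen or shrink the stepsize as training proceeds. We show that, for least-squares losses, a constant stepsize bounds the factors by itself. We allow arbitrary linear measurements, labels, rank and fixed initialization. We run LoRA with a sufficiently small constant stepsize $\eta$ and Gaussian label noise of any level between $\exp(-\eta^{-c})$ and $1$. With high probability, for $\exp(\eta^{-c})$ iterations, the squared factor norms remain $O(1/\eta)$ and the Hessian norm remains below $(2+\eta^{1/8})/\eta$, even when gradient flow escapes to infinity. If the noise level is at most $\eta$, the gradient norm at midpoints of consecutive iterates has mean $\widetilde O(\sqrt\eta)$ on every window of $\eta^{-2}$ iterations in this range. We assume no restricted isometry, eigengap, lower bound on the tangent kernel, or existence of a minimizer. A matrix-completion example shows that the order $1/\eta$ and the constant $2$ are attained, and that the Hessian bound fails without noise. The exponent $c$ and the stepsize threshold depend on the problem and are not explicit.

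## 1 INTRODUCTION

LoRA fine-tunes a frozen weight matrix by training a product $BA$ of two thin factors (Hu et al., 2022). If $F$ is the loss as a function of the weight update, the objective is $J(B,A)=F(BA)$. Its curvature scales with $R=\|A\|_F^2+\|B\|_F^2$, so convergence proofs must control $R$. Some assume that it is bounded (Jiang et al., 2024; Rushka & Klabjan, 2026). For gradient flow this can be false even when $F$ is quadratic (Razin & Cohen, 2020).

Recent analyses avoid the assumption by keeping $\eta_tR_t$ small (Mu & Klabjan, 2025; Wang et al., 2026). The starting point of this paper, Anonymous (2026), does so under generalized smoothness. For $T$ iterations it takes $\eta\asymp T^{-1/2}$ with exact gradients and $\eta\asymp T^{-3/4}$ with stochastic gradients. A given constant stepsize is thus certified for only $O(\eta^{-2})$ or $O(\eta^{-4/3})$ iterations. Yet the experiments in that work show larger constant stepsizes oscillating without diverging. This leads to our question: *what happens to LoRA after its factors outgrow the stepsize?*

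Two obstacles stand in the way. First, the loss need not decrease once the Hessian norm reaches $2/\eta$, so the descent argument that controls the factors is lost. Second, the usual regularity assumptions are unavailable. A uniformly positive definite tangent kernel gives gradient flow finite length, so it cannot hold when the flow escapes. There may be no minimizer to expand around, and several directions may become unstable together.

We answer the question for every least-squares loss, under a random perturbation that may be extremely small. This class contains matrix sensing, matrix completion, and squared-loss LoRA for any network linearized at its pretrained weights (Jang et al., 2024).

Our contributions are as follows.

- **Bounded factors as a conclusion.** With Gaussian label noise of level $\sigma\in(0,1]$, a stepsize of order $1/\mathrm{polylog}(T/\sigma)$ or smaller suffices. With high probability, $R_t=O(1/\eta)$ and $\|\nabla^2J\|\le(2+\eta^{1/8})/\eta$ for all $t\le T$ (Theorem 4.1).
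- **Guarantees that persist.** For $\sigma\le\eta$, the accuracy $\sqrt\eta$ previously known for the first $\eta^{-2}$ iterations holds at midpoints on every window of that length, up to logarithms. If gradient flow fits the data and $\sigma\le\eta^2$, the window-averaged loss becomes and remains $\widetilde O(\eta^\gamma)$ for some $\gamma>0$ (Corollary 4.3).
- **Sharpness.** On a fixed rank-one problem, gradient flow escapes and the iterates attain both bounds. On a variant of it, noiseless gradient descent violates the Hessian bound by any prescribed factor (Theorem 4.4).

## 2 Related Work

**LoRA convergence theory.** Mu & Klabjan (2025) and Wang et al. (2026) analyze LoRA gradient descent with a stepsize that decreases with $R_t$; the latter obtain $O(\epsilon^{-4})$ complexity. Anonymous (2026) proves this rate under generalized smoothness, proves $O(\epsilon^{-8})$ for LoRA-SGD, and gives matching lower bounds for classes of stepsize rules. These results cover many more losses than ours, but they keep the iterates inside the descent regime. Appendix D gives a comparison.

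**Large stepsizes in matrix factorization.** Wang et al. (2022) and Moon (2026) analyze large stepsizes for particular fully observed factorization problems. The former study sensing and completion experimentally. Agarwala et al. (2023) exhibit edge-of-stability behavior in quadratic regression models. We are not aware of an earlier self-stabilization theorem for LoRA with arbitrary measurements.

**The edge of stability.** Cohen et al. (2021) observed that the Hessian norm hovers near $2/\eta$. Damian et al. (2023) explained this by self-stabilization, with one unstable eigenvalue and hypotheses along the trajectory. Cohen et al. (2025) model several unstable directions by a central flow. Berthier (2026) derives that flow formally, and averaging principles for it are studied in arXiv:2612.30515. MacDonald et al. (2025) prove local convergence near a regular hypersurface of minimizers. We do not identify a limiting trajectory. We prove stability for stretched-exponential time without regularity assumptions.

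**Tools from earlier work.** Our midpoint and half-step variables are those of Regis & Chewi (2026). Litman (2026) also studies a functional of two consecutive iterates. The use of a Moreau envelope as a potential follows Davis & Drusvyatskiy (2019), and the coupling in Lemma B.3 adapts Jin et al. (2017). Appendix A.2 uses the methods of Kurdyka (1998). Lemma A.3 is a known type of inequality (D'Acunto & Grandjean, 2005).

## 3 Problem Setup

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms.

**LoRA objective.** Let $V=(B,A)\in\mathbb R^{m\times r}\times\mathbb R^{r\times n}$ and $J(V)=F(BA)$. For iterates $V_t$, put $R_t=|V_t|^2$ and $\overline V_t=(V_t+V_{t+1})/2$.

**Assumption 3.1 (Least squares).** $F(X)=\frac12|\mathcal A(X)-y|^2$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^N$ is any nonzero linear map and $y\in\mathbb R^N$.

Let $Q(V)=\mathcal A(BA)$. Its Jacobian $D(V)$ is given by $D(V)V'=\mathcal A(BA'+B'A)$.

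**Assumption 3.2 (Label noise).** The oracle returns $\mathcal A^*(\mathcal A(B_tA_t)-y+\xi_t)$, where the $\xi_t\sim\mathcal N(0,\sigma^2I_N)$ are independent.

Updating both factors simultaneously with a constant stepsize gives
$$V_{t+1}=V_t-\eta D(V_t)^\top\big(Q(V_t)-y+\xi_t\big).\tag{1}$$
There is no projection, clipping or weight decay.

**Definition 3.3 (Stable point).** A point $V$ is $\eta$-stable if $\eta\|D(V)\|^2\le2$.

Since $\|D(V)\|\le\|\mathcal A\|\,|V|$, every fixed initialization is $\eta$-stable for small $\eta$. This includes the standard choice $B_0=0$.

## 4 LoRA with a Constant Stepsize

### 4.1 Upper Bound

**Theorem 4.1 (Self-stabilization).** *Under Assumptions 3.1 and 3.2, there is $C\ge1$, depending only on $\mathcal A,y,r$, with the following property. Let $T\ge1$, $q,\eta\in(0,1)$ and $\sigma\in(0,1]$ satisfy*
$$\eta\le\Lambda^{-8C},\qquad\Lambda:=\log\frac{10T}{q\sigma\eta}.\tag{2}$$
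*Let $V_0$ be $\eta$-stable, let $\Delta$ satisfy*
$$\max\{J(V_0),\ \sigma/\eta,\ \eta^2\}\le\Delta\le1/\eta,$$
*and put $\Delta_1=\min\{\Delta,1\}$. With probability at least $1-q$, the iterates (1) satisfy both of the following.*

*(a) For every $t\le T$,*
$$R_t\le R_0+\frac C\eta,\qquad\|\nabla^2J(V_t)\|\le\frac{2+\eta^{1/8}}{\eta}.$$

*(b) For every interval $I\subseteq\{0,\dots,T\}$ with $|I|\ge1/(\eta^2\Delta_1)$,*
$$\frac1{|I|}\sum_{t\in I}J(V_t)\le\Lambda^C\Delta_1,\qquad\frac1{|I|}\sum_{t\in I}|\nabla J(\overline V_t)|\le\Lambda^C\Delta\sqrt\eta .$$

**Remark 4.2 (Range of parameters).** For small $\eta$, condition (2) allows $T$, $1/q$ and $1/\sigma$ all to be as large as $\exp(\eta^{-c})$. Throughout, $\widetilde O$ hides powers of $\Lambda$. Part (a) and the loss bound allow noise of constant size, whereas the gradient bound is small only if $\sigma\ll\sqrt\eta$. For fixed $V_0$, take $\sigma=\eta^2$ and $\eta=\epsilon^2/\mathrm{polylog}(T/(q\epsilon))$. Then every window of $\widetilde O(\epsilon^{-4})$ iterations up to time $T$ contains an $\epsilon$-stationary midpoint.

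The proof uses only that $Q$ is a homogeneous quadratic map. It therefore also covers several jointly trained adapters in a linearized network.

**Proof sketch.** The Jacobian is linear in $V$, so the stable points form a convex set. We compare the iterates with an anchor in this set, using an energy that combines the distance from the midpoint to the anchor with the size of the oscillation. With the right weights, the change in this energy involves the curvature at the anchor, which is at most $2/\eta$ however many directions are unstable at the iterate.

Minimizing loss plus energy over the anchor gives a potential. It can increase when the iterates rest outside the stable set, and the noise makes long rests unlikely. Small increases remain possible and could accumulate over a long run. We show by a semialgebraic argument that, within a polylogarithmic factor of any loss level, there is a level where the gradient is too large for the potential to rise. The potential never crosses that level. The proof is in Appendix B.

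Theorem 4.1 can be restarted at a stable iterate. Progress made in the descent regime is therefore retained, up to logarithmic factors.

**Corollary 4.3 (Fitting the data).** *Under Assumptions 3.1 and 3.2, suppose that $J\to0$ along gradient flow from a fixed $V_0$. There are $\gamma>0$, depending on $\mathcal A,y,r$, and $\eta_0>0$, depending also on $V_0$, with the following property. If (2) holds, $\eta\le\eta_0$ and $0<\sigma\le\eta^2$, then with probability at least $1-2q$,*
$$\frac1{|I|}\sum_{t\in I}J(V_t)\le\Lambda^C\eta^\gamma\quad\text{for every interval }I\subseteq[\eta^{-2},T]\text{ with }|I|\ge\eta^{-3}.$$

The flow in this corollary need not be bounded.

### 4.2 Lower Bound

We adapt the completion problem of Razin & Cohen (2020). On $3\times3$ matrices, let
$$F_\omega(X)=\tfrac12\big[X_{11}^2+(X_{12}-1)^2+(X_{21}-1)^2\big]+\tfrac{\omega^2}2\big[X_{13}^2+X_{23}^2+X_{31}^2+X_{32}^2\big].$$

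**Theorem 4.4 (Sharpness and the need for noise).** *Let $r=1$, $B_0=0$ and $A_0=\lambda(1,3,0)$, where $\lambda$ is a sufficiently large constant.*

*(a) For every $\omega$, gradient flow satisfies $J\to0$ and $R\to\infty$.*

*(b) Let $\omega=0$, $0\le\sigma\le\eta^4$ and $s\in(0,1)$. With probability tending to one as $\eta\to0$, there is $t\le\eta^{-7}$ at which $R_t$ and $\|\nabla^2J(V_t)\|$ are both at least $(2-s)/\eta$.*

*(c) Let $\sigma=0$. For every $\omega$ and all small $\eta$, there is $t\le\eta^{-7}$ with $\|\nabla^2J(V_t)\|\ge\omega^2/(2\eta)$.*

Thus, on one fixed problem, every small constant stepsize reaches the edge of stability well within the horizon of Theorem 4.1.

**Proof sketch.** The trajectory enters a sublevel set that contains no stationary point. Descent continues there until the curvature approaches $2/\eta$. Without noise, the third coordinates of the factors stay zero, so their instability never acts. See Appendix C.

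## 5 Conclusion

For every least-squares loss, LoRA with a small constant stepsize and Gaussian label noise bounds its own factors and curvature for a stretched-exponential time. The bound comes from the discretization, since it fails for gradient flow. We make no claim for cross-entropy, general smooth losses or state-dependent minibatch noise. The constant $C$ is not explicit, so the theorem does not certify a particular numerical stepsize.

## A TECHNICAL TOOLS FOR QUADRATIC MODELS

Unless stated otherwise, the constants in $O(\cdot)$ depend only on $\mathcal A,y,r$.

### A.1 Rescaling

The map $V\mapsto D(V)$ is linear, and
$$D(V)V'=D(V')V,\qquad D(V)V=2Q(V),\qquad Q(V+V')=Q(V)+D(V)V'+Q(V').$$
Let $\mathcal K=\{V:D(V)=0\}$. By these identities, $Q$ and $D$ are invariant under translation by $\mathcal K$, and $D(V)^\top$ maps into $\mathcal K^\perp$. Hence the $\mathcal K$-component of $V_t$ is constant.

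Let $x_t$ be the projection of $\sqrt\eta V_t$ onto $\mathcal K^\perp$. On that subspace, define
$$b=\eta y,\qquad z(x)=Q(x)-b,\qquad f(x)=\tfrac12|z(x)|^2,\qquad H(x)=D(x)^\top D(x).$$
Then $\nabla f=D^\top z$ and $\nabla^2f=H+O(|z|)$. The update (1) becomes
$$x_{t+1}=x_t-\nabla f(x_t)-\eta D(x_t)^\top\xi_t.\tag{3}$$
At corresponding points,
$$J=\eta^{-2}f,\quad|\nabla J|=\eta^{-3/2}|\nabla f|,\quad\|\nabla^2J\|=\eta^{-1}\|\nabla^2f\|,\quad R_t\le R_0+|x_t|^2/\eta.\tag{4}$$

On $\mathcal K^\perp$, the function $\|D(x)\|$ is a norm. Thus
$$\mathcal S=\{x:\|H(x)\|\le2\}$$
is compact and convex and contains a ball about $0$. It does not depend on $\eta$. For $p\in\mathcal S$, let $S(p)$ be the distance from $-\nabla f(p)$ to the normal cone of $\mathcal S$ at $p$.

### A.2 Three gradient inequalities

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(F1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
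- **(F2)** Near $0^+$, a semialgebraic function $g$ either vanishes identically or is $C^1$ with $g(\theta)\sim c\theta^\alpha$ and $\theta g'/g\to\alpha$, for some $c\ne0$ and $\alpha\in\mathbb Q$.
- **(F3)** For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^k$, there is $n_0$ such that each domain is a union of at most $n_0$ points and open intervals, and on each interval the map is $C^1$ with monotone coordinates.

**Lemma A.1 (Force on the boundary).** *For all sufficiently small $\eta$ and all $p\in\mathcal S$,*
$$|\langle z(p),b\rangle|+|\nabla f(p)|=O\big(S(p)+f(p)\big).$$

*Proof.* Suppose the bound on the first term fails. By (F1), there are semialgebraic $\eta(\theta)\in(0,\theta]$ and $p(\theta)\in\mathcal S$ along which
$$S+f<\theta|\langle z,b\rangle|.$$
Let $\varphi(\theta)$ be the value of $f$ along this curve, with $b=\eta(\theta)y$. Then
$$\varphi'=\langle\nabla f,p'\rangle-\langle z,b\rangle\,\eta'/\eta.$$
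If $\nu$ is normal to $\mathcal S$ at $p(\theta)$, then $\langle\nu,p(\cdot)\rangle$ is maximal at $\theta$, so $\langle\nu,p'(\theta)\rangle=0$. Hence $|\langle\nabla f,p'\rangle|\le S|p'|$.

By (F2), $\theta\eta'/\eta$ has a positive limit, $\theta|p'|$ is bounded, and $\theta|\varphi'|$ is at most a constant times $\varphi$. So $|\langle z,b\rangle|$ is at most a constant times $S+f$ as $\theta\to0$. This is a contradiction.

For the second term, write $-\nabla f(p)=\nu+e$ with $\nu$ normal and $|e|=S(p)$. As $\mathcal S$ contains a ball of some radius $c>0$ about $0$,
$$c|\nu|\le\langle\nu,p\rangle=-2\langle z,z+b\rangle-\langle e,p\rangle\le2|\langle z,b\rangle|+O(S(p)).\qquad\square$$

**Lemma A.2 (Steep levels).** *There is $C_0$ such that, for all $b\in\mathbb R^N$, $\rho_0>0$ and $K\ge2$, some $\rho\in[\rho_0,K^{C_0}\rho_0]$ satisfies*
$$p\in\mathcal S,\quad\rho^2/4\le f(p)\le\rho^2\quad\Longrightarrow\quad|\nabla f(p)|>Kf(p).$$

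*Proof.* Let $\mathcal V(b,K)$ be the set of positive values $v=f(p)$ with $p\in\mathcal S$ and $|\nabla f(p)|\le Kv$. Select such a point $p(v)$, semialgebraically in $(b,K,v)$, and apply (F3).

On each resulting interval the curve $p(v)$ has length $O(1)$, because its coordinates are bounded and monotone. Moreover,
$$1=\langle\nabla f,p'(v)\rangle\le Kv|p'(v)|.$$
Dividing by $v$ and integrating shows that the interval has logarithmic length $O(K)$. Thus $\log\mathcal V(b,K)$ has at most $n_0$ pieces, of total length $O(K)$, uniformly in $b$.

Consequently there is a finite $\Gamma$ such that, for all $b$ and $\rho_0$, some $\rho\in[\rho_0,\Gamma\rho_0]$ has $[\rho^2/4,\rho^2]\cap\mathcal V(b,K)=\varnothing$. The infimum $\Gamma(K)$ of these numbers is nondecreasing in $K$, and it is semialgebraic by (F1). Applying (F2) to $\Gamma(1/\theta)$ gives $C_0$ with $\Gamma(K)<K^{C_0}$ for all $K\ge2$. $\square$

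**Lemma A.3 (Small losses).** *There is $c_0\in(0,1]$ such that $(1+|V|)|\nabla J(V)|\ge c_0J(V)$ whenever $J(V)\le c_0$.*

*Proof.* Otherwise there is a semialgebraic curve $V(\theta)$ with $0<J\le\theta$ and $(1+|V|)|\nabla J|<\theta J$. By (F2), for some $K$ and all small $\theta$,
$$J\le K\theta|(J\circ V)'|\le K^2|V||\nabla J|<K^2\theta J,$$
which is impossible. $\square$

## B Proof of the Upper Bound

### B.1 One-step inequalities

In this subsection $\rho\in(0,1]$, and we assume $\eta|\xi_t|,\eta|\xi_{t+1}|\le\rho^2$. Define
$$\bar x_t=\frac{x_t+x_{t+1}}2,\qquad a_t=\frac{x_t-x_{t+1}}2,\qquad u_t=a_t+a_{t+1}.$$
Then $\bar x_{t+1}=\bar x_t-u_t$ and $a_{t+1}=u_t-a_t$.

Drop the index $t$, and put $w=z(\bar x)+Q(a)$ and $v=D(\bar x)a$, so that $z(\bar x\pm a)=w\pm v$. Add and subtract (3) at times $t$ and $t+1$. For bounded $\bar x$ and $a$, this gives
$$u=D(\bar x)^\top w+D(a)^\top v+O(\rho^2),\qquad2a-u=D(a)^\top w+D(\bar x)^\top v+O(\rho^2).\tag{5}$$
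In particular,
$$u=\nabla f(\bar x)+O(|a|^2+\rho^2),\qquad u=(2I-H(\bar x))a+O(|w||a|+\rho^2).\tag{6}$$

For an anchor $p\in\mathcal S$, define the energy and the dissipation
$$E_t(p)=\tfrac12|\bar x_t-p|^2+\tfrac14|a_t|^2,\qquad Y_t(p)=|z(\bar x_t)-z(p)|^2+\langle a_t,(2I-H(p))a_t\rangle\ge0.$$

**Lemma B.1 (Energy inequality).** *If $p\in\mathcal S$ and $E:=E_t(p)\le1$, then*
$$E_{t+1}(p)-E\le f(p)-f(\bar x_t)-\tfrac1{20}Y_t(p)+O\Big(|\nabla f(p)|^2+(|z(p)|+E+\rho)E+\rho^3\Big).$$

*Proof.* Write $h=\bar x-p$, $d=z(\bar x)-z(p)$, $H=H(p)$ and $Y=Y_t(p)$. We have
$$E_{t+1}(p)-E=-\langle u,h\rangle-\tfrac12\langle u,a\rangle+\tfrac34|u|^2.$$
Use the first equation of (5) in the first term and the second equation in the second term. Since $D(\bar x)h=d+Q(h)$ and $D(a)h=v-D(p)a$, these two terms sum to
$$-\langle w,d+Q(h)-Q(a)\rangle+\Big[\langle v,D(p)a\rangle-\tfrac12|v|^2-|a|^2\Big]+O(\rho^2\sqrt E).$$
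The bracket is at most $\frac12|D(p)a|^2-|a|^2=-\frac12\langle a,(2I-H)a\rangle$. Also,
$$-\langle z(\bar x),d\rangle=f(p)-f(\bar x)-\tfrac12|d|^2.$$
Therefore
$$E_{t+1}(p)-E\le f(p)-f(\bar x)-\tfrac12Y+\tfrac34|u|^2+O\big((|d|+|z(p)|+E)E+\rho^2\sqrt E\big).\tag{7}$$

It remains to bound $|u|^2$. Let $e=|\nabla f(p)|+|z(p)|\sqrt E+E+\rho^2$. By (6),
$$u=D(p)^\top d+O(e),\qquad u=(2I-H)a+O(e).$$
Combining these with the weights $I-H/2$ and $H/2$ gives
$$u=L\begin{pmatrix}d\\(2I-H)^{1/2}a\end{pmatrix}+O(e),\qquad L=\Big[(I-\tfrac H2)D(p)^\top\quad\tfrac H2(2I-H)^{1/2}\Big].$$
Here $LL^\top=\frac12H(2I-H)\preceq\frac12I$, and the column vector has squared norm $Y$. Young's inequality gives $\frac34|u|^2\le\frac25Y+O(e^2)$.

Finally, the term $O(|d|E)$ is at most $Y/20+O(E^2)$, and $\rho^2\sqrt E\le\rho E+\rho^3$. Substitute these bounds into (7). $\square$

The next lemma replaces the descent lemma. Define
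$$\Phi(x,a)=f(x)+\tfrac12\langle a,(2I-H(x))a\rangle,\qquad\Phi_t=\Phi(\bar x_t,a_t).$$

**Lemma B.2 (Modified descent).** *Suppose $|a_t|$, $|a_{t+1}|$, $|z(\bar x_t)|$ and $\mathrm{dist}(\bar x_t,\mathcal S)$ are at most $\varepsilon$, where $\varepsilon$ is below a sufficiently small constant. Then*
$$\Phi_{t+1}-\Phi_t\le-\tfrac12|u_t|^2+O(\varepsilon^2|a_t|^2+\rho^4).$$

*Proof.* The polynomial $\Phi$ is even in $a$, so $\Phi_{t+1}=\Phi(\bar x-u,a-u)$. By (6), both partial gradients of $\Phi$ at $(\bar x,a)$ equal $u+O(\varepsilon|a|+\rho^2)$. Up to $O(\varepsilon)$, its Hessian there is block diagonal with blocks $H(\bar x)$ and $2I-H(\bar x)$. Since $|u|\le2\varepsilon$, Taylor's formula gives
$$\Phi_{t+1}-\Phi_t=-2|u|^2+|u|^2+O\big(\varepsilon|u|^2+|u|(\varepsilon|a|+\rho^2)\big).$$
Young's inequality finishes the proof. $\square$

### B.2 Parameters and the high-probability event

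Apply Lemma A.2 with $K=\Lambda^{12}$ and $\rho_0=\Lambda\eta\sqrt\Delta$. This fixes $\rho$ with
$$\Lambda\eta\sqrt\Delta\le\rho\le\Lambda^{C_1}\eta\sqrt\Delta,\qquad C_1=1+12C_0.\tag{8}$$
Since $\Lambda>2$, condition (2) gives $\eta\le2^{-8C}$ and $\Lambda\ge8C\log2$. By taking $C$ large, we may therefore assume that Lemma A.1 applies, that $\Lambda$ exceeds any required constant, and that
$$\max\{|b|^2,\eta^2\}\le\rho\le\Lambda^{-30},\qquad\eta\sigma\Lambda\le\rho^2.$$
Set
$$\mu=\Lambda\rho,\qquad M=\lceil4/\mu\rceil\le\eta^{-2},\qquad\delta_0=\Lambda^{10}\rho.$$
An *epoch* consists of $M$ iterations. Our potential is
$$W_t=\min_{p\in\mathcal S}\{f(p)+\mu E_t(p)\}.$$
At a minimizer $p$, optimality gives $S(p)\le\mu|\bar x_t-p|$. Lemma A.1 then yields
$$|\nabla f(p)|+|\langle z(p),b\rangle|=O\big(\mu\sqrt{E_t(p)}+f(p)\big).\tag{9}$$

**Lemma B.3 (No rest at unstable points).** *There is $c_1>0$ with the following property. For an integer $\tau\ge10\Lambda$, let $\mathcal B(t,\tau)$ be the event that*

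- *$2+10\Lambda/\tau\le\|H(x_t)\|\le3$ and $|z(x_t)|\le c_1/\tau$;*
- *$|x_{t+j}-x_t|\le c_1/\tau$ for $1\le j\le\tau+1$;*
- *$\eta|\xi_{t+j}|\le c_1/\tau$ for $1\le j\le\tau$.*

*Then $\mathbb P(\mathcal B(t,\tau))\le e^{-5\Lambda}/(\eta\sigma)$.*

*Proof.* Condition on $x_t$, and let $\ell$ be a unit top left singular vector of $D(x_t)$. Condition also on the part of $\xi_t$ orthogonal to $\ell$ and on all later noise. The remaining variable $\zeta=\langle\xi_t,\ell\rangle$ is $\mathcal N(0,\sigma^2)$.

Suppose that $\zeta$ and $\zeta'$ both realize the event. Let $\chi_j$ be the difference of the two trajectories at time $t+j$. Then $\chi_1$ lies in the top eigenspace of $H(x_t)$, and $|\chi_1|\ge\eta|\zeta-\zeta'|$.

The update map (3) has Jacobian $I-H(x)+O(|z(x)|+\eta|\xi|)$. If $c_1$ is small, integrating it between the two trajectories gives
$$\chi_{j+1}=(I-H(x_t)+P_j)\chi_j,\qquad\|P_j\|\le\frac1{4\tau}.$$
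Put $g=\|I-H(x_t)\|=\|H(x_t)\|-1$, so that $g^\tau\ge e^{5\Lambda}$. Expanding the product,
$$1\ge|\chi_{\tau+1}|\ge\big[2g^\tau-(g+\tfrac1{4\tau})^\tau\big]|\chi_1|\ge\tfrac12e^{5\Lambda}\eta|\zeta-\zeta'|.$$
The admissible values of $\zeta$ thus lie in an interval of length $2e^{-5\Lambda}/\eta$. The density of $\zeta$ is at most $1/(2\sigma)$. $\square$

Let $\mathcal E$ be the event that, for all $t\le T+M$, we have $|\xi_t|\le\sigma\Lambda$ and no $\mathcal B(t,\tau)$ with $10\Lambda\le\tau\le M$ occurs. For large $\Lambda$, $\mathbb P(|\xi_t|>\sigma\Lambda)\le e^{-3\Lambda}$. Hence
$$\mathbb P(\mathcal E^c)\le3T\eta^{-2}e^{-3\Lambda}+3T\eta^{-5}\sigma^{-1}e^{-5\Lambda}\le q.$$
The rest of the proof of Theorem 4.1 is deterministic on $\mathcal E$, where $\eta|\xi_t|\le\rho^2$.

### B.3 Trajectory control over one epoch

**Lemma B.4 (One epoch).** *Suppose $\mathcal E$ holds, $s\le T$ and $W_s\le\rho^2$. Let $p$ attain $W_s$, and put $\delta^2=E_s(p)+\delta_0^2$. Then:*

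1. *$E_t(p)=O(\delta^2)$ for $s\le t\le s+M$, and $\delta^2\le2\rho/\Lambda$.*
2. *Over $s\le t<s+M$, the mean of $f(x_t)$ is $O(\mu\delta)$, and the mean of $|\nabla f(\bar x_t)|$ is $O(\mu^{1/2}\delta^{3/2})$.*
3. *$W_{s+M}\le W_s-\frac\mu2\big(E_s(p)-\delta_0^2\big)$.*

*Proof.* Shift time so that $s=0$. Write $E_t=E_t(p)$ and $d_t=z(\bar x_t)-z(p)$. Unmarked sums run over $0\le t<M$. The hypotheses and (9) give
$$f(p)\le\rho^2,\qquad\delta\ge\Lambda^9\mu,\qquad\delta^2\le2\rho/\Lambda,\qquad|\nabla f(p)|+|\langle z(p),b\rangle|=O(\mu\delta).$$

*Confinement.* Let $h=\bar x_t-p$. Convexity of the squared norm gives $f(\bar x_t)\ge f(p)+\langle z(p),D(p)h+Q(h)\rangle$. Thus
$$f(p)-f(\bar x_t)\le O(\mu\delta\sqrt{E_t}+\rho E_t).$$
As long as $E_t\le\rho$, Lemma B.1 gives $E_{t+1}\le E_t+O(\mu(\delta^2+E_t))$. Since $\mu M\le5$, induction yields $E_t=O(\delta^2)$ for all $t\le M$. This bound is below $\rho$, so the induction closes and claim 1 follows.

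In particular, for $t\le M$, the quantities $|a_t|$, $|\bar x_t-p|$ and $|z(\bar x_t)|$ are $O(\delta)$, and
$$f(\bar x_t)\ge f(p)-O(\mu\delta^2).\tag{10}$$
The error term in Lemma B.1 is now $O(\mu\delta^2/\Lambda)$. Summing it gives, for each $k\le M$,
$$\sum_{t<k}\Big(f(\bar x_t)-f(p)+\tfrac1{20}Y_t(p)\Big)\le E_0+O(\delta^2/\Lambda).\tag{11}$$
Together with (10) and $\delta^2\le M\rho^2$, this implies
$$\sum|d_t|^2=O(\delta^2),\qquad\sum f(\bar x_t)=O(M\rho^2).\tag{12}$$

*Total oscillation.* For $\kappa\in[0,1]$, we have $z((1-\kappa)x)=(1-\kappa)^2z(x)-\kappa(2-\kappa)b$. Hence
$$f((1-\kappa)x)\le f(x)+2\kappa|\langle z(x),b\rangle|+2\kappa^2|b|^2.\tag{13}$$
Take the second anchor $p'=(1-\delta)p$. By (13) and $|b|^2\le\rho$,
$$f(p')\le f(p)+O(\mu\delta^2)=O(\rho^2).$$
Also $\nabla f(p')=(1-\delta)^3\nabla f(p)+O(\delta|b|)$, so $|\nabla f(p')|^2=O(\mu\delta^2)$. Finally, $E_t(p')=O(\delta^2)$.

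Summing Lemma B.1 at $p'$ and using (10) gives $\sum Y_t(p')=O(\delta^2)$. Since $2I-H(p')\succeq2\delta I$ and $H(\bar x_t)-H(p')=O(\delta)$, we obtain
$$\sum|a_t|^2=O(\delta),\qquad\sum|\Phi_t-f(\bar x_t)|=O(\delta^2).\tag{14}$$

*Length of the midpoint path.* By (10) and $\|H(\bar x_M)\|\le2+O(\delta)$, we have $\Phi_M\ge f(p)-O(\delta^3)$. Sum Lemma B.2 from $j$ to $M-1$, using (14) and $M\rho^4\le\delta^3$:
$$\tfrac12\sum_{j\le t<M}|u_t|^2\le\Phi_j-f(p)+O(\delta^3).$$
Now sum over $0\le j<k:=\lceil1/\delta\rceil\le M$. By (11) and (14),
$$\sum\min\{t+1,k\}\,|u_t|^2=O(\delta^2).$$
We have $\delta M\ge\Lambda^9$ and $\log k=O(\Lambda)$. Cauchy–Schwarz therefore gives
$$\sum|u_t|=O\Big(\delta\sqrt{1+\log k+M/k}\Big)=O\big(\delta\sqrt{\delta M}\big).\tag{15}$$
The gradient bound in claim 2 follows from (6), (14) and (15). The loss bound follows from (12), (14) and $f(x_t)\le2f(\bar x_t)+O(|a_t|^2)$.

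*Excess curvature.* Let $\kappa_t=(\|H(\bar x_t)\|-2)_+$, which is $O(\delta)$. Let $\tau=\lceil\Lambda^2/\delta\rceil$, which lies in $[10\Lambda,M]$. Call $t$ *calm* if $t+\tau<M$ and
$$|a_t|,\qquad|z(\bar x_t)|,\qquad\sum_{j=0}^{\tau}|u_{t+j}|$$
are all at most $c_2/\tau$, for a small constant $c_2$.

By (12), (14), (15) and Markov's inequality, the fraction of times that are not calm is
$$O\Big(\frac\tau M+\frac{\tau^2\delta}M+\tau^2\rho^2+\frac{\tau^2\delta\sqrt{\delta M}}M\Big)=O\big(\Lambda^{-7}+\Lambda^{-5}+\Lambda^{-16}+\Lambda^{-1/2}\big).$$

Recall that $x_{t+1}-x_t=-2a_t$ and $x_{i+2}-x_i=-2u_i$, and note that $\rho^2\le c_1/\tau$. If $c_2$ is small, a calm time therefore satisfies every condition of $\mathcal B(t,\tau)$ other than the lower bound on $\|H(x_t)\|$. On $\mathcal E$ that lower bound must fail. Hence $\kappa_t=O(\Lambda/\tau)=O(\delta/\Lambda)$ at calm times, and
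$$\sum\kappa_t^2=O(M\delta^2\Lambda^{-1/2}).\tag{16}$$

*Change in the potential.* The point $(1-\kappa_t)\bar x_t$ belongs to $\mathcal S$. Use it as an anchor and apply (13), with $|\langle z(\bar x_t),b\rangle|\le O(\mu\delta)+\sqrt\rho\,|d_t|$. This gives
$$r_t:=\big(W_t-f(\bar x_t)\big)_+=O\big(\mu\delta\kappa_t+\delta\sqrt\rho\,|d_t|+\mu\kappa_t^2+\mu|a_t|^2\big).$$
By (12), (14), (16) and Cauchy–Schwarz, $\sum r_t=O(\delta^2\Lambda^{-1/4})$. Since $f(p)=W_0-\mu E_0$ and $1/M\le\mu/4$, inequality (11) gives
$$\frac1M\sum W_t\le W_0-\tfrac34\mu E_0+O(\mu\delta^2\Lambda^{-1/4}).\tag{17}$$

It remains to pass from this mean to $W_M$. Let $p_t$ attain $W_t$, and put $E'=E_t(p_t)$. Since $W_t\le f(p)+\mu E_t=O(\rho^2)$, we have $|z(p_t)|=O(\rho)$ and $E'=O(\rho/\Lambda)$. Lemma B.1 at $p_t$, together with (9), gives
$$\begin{aligned}W_{t+1}-W_t&\le\mu\big(E_{t+1}(p_t)-E'\big)\\&\le\mu\Big(W_t-\mu E'-f(\bar x_t)+O(\mu E'/\Lambda+\rho^3)\Big)\\&\le\mu r_t+O(\mu\rho^3).\end{aligned}$$
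Thus $W_M\le W_t+O(\mu\delta^2\Lambda^{-1/4})$ for every $t<M$. Average this over $t$ and use (17). For large $\Lambda$ the total error is at most $\frac\mu4(E_0+\delta_0^2)$, which proves claim 3. $\square$

### B.4 Proof of the self-stabilization theorem

*Proof of Theorem 4.1.* Work on $\mathcal E$.

*The potential stays below the steep level.* We show that $W_s\le\rho^2$ at every multiple $s\le T$ of $M$. Initially $x_0\in\mathcal S$, $f(x_0)\le\rho^2/\Lambda^2$ and $|a_0|\le\rho$. Hence
$$W_0\le f(x_0)+\tfrac34\mu|a_0|^2\le\rho^2.$$

Suppose that $W_s\le\rho^2$, with minimizer $p$. If $E_s(p)\ge\delta_0^2$, Lemma B.4 gives $W_{s+M}\le W_s$. Otherwise, (9) gives
$$|\nabla f(p)|=O(\mu\delta_0+\rho^2)=O(\Lambda^{11}\rho^2).$$
By the choice of $\rho$, every point of $\mathcal S$ with $\rho^2/4\le f\le\rho^2$ has gradient norm above $\Lambda^{12}\rho^2/4$. So $f(p)<\rho^2/4$, and Lemma B.4 gives
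$$W_{s+M}\le\rho^2/4+2\mu\delta_0^2=\rho^2/4+2\Lambda^{21}\rho^3\le\rho^2.$$
Lemma B.4 therefore applies to every epoch.

*Part (a).* By claim 1 of the lemma, every $x_t$ with $t\le T$ is within $O(\sqrt\rho)$ of $\mathcal S$, and $|z(x_t)|=O(\sqrt\rho)$. Thus $|x_t|=O(1)$ and
$$\|\nabla^2f(x_t)\|\le2+O(\sqrt\rho)\le2+\Lambda^C\eta^{1/4}\le2+\eta^{1/8}.$$
Here we used (8), $\Delta\le1/\eta$ and (2). Now apply (4).

*Part (b).* We have $|I|\ge\rho^{-2}\ge M$. So $I$ is covered by $k$ consecutive epochs, where $|I|/M\le k\le3|I|/M$. Let $\delta_1,\dots,\delta_k$ be their values of $\delta$. Telescoping claim 3 gives
$$\frac1k\sum_{i=1}^k\delta_i^2\le2\delta_0^2+\frac{2\rho^2}{\mu k}\le3\delta_0^2.$$
By claim 2 and Jensen's inequality, the means over $I$ of $f(x_t)$ and $|\nabla f(\bar x_t)|$ are both $O(\Lambda^{16}\rho^2)$. With (4) and (8), this proves the gradient bound. It also proves the loss bound when $\Delta\le1$.

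If $\Delta>1$, put $\tilde z_t=z(x_t)+\eta\xi_t$. Since $\|H(x_t)\|\le3$,
$$|x_{t+1}|^2-|x_t|^2\le-4\langle\tilde z_t,\tilde z_t+b-\eta\xi_t\rangle+3|\tilde z_t|^2\le-\tfrac12|\tilde z_t|^2+8|b-\eta\xi_t|^2.$$
Sum over $I$, using $|x_t|=O(1)$ and $|I|\ge\eta^{-2}$. The mean of $|\tilde z_t|^2$, and hence that of $f(x_t)$, is $O(\eta^2\Lambda^2)$. This proves the remaining case. $\square$

### B.5 Fitting the data

*Proof of Corollary 4.3.* Put $\gamma=c_0/40$, with $c_0$ from Lemma A.3. Constants in this proof may depend on $V_0$. With probability at least $1-q$, all $t\le\eta^{-2}$ satisfy $|\xi_t|\le\sigma\Lambda\le\eta^{15/8}$.

On this event, (1) is an Euler scheme with vanishing perturbations, so it tracks gradient flow on bounded time intervals. For small $\eta$, there is thus a step $s=O(1/\eta)$ with $J(V_s)\le c_0$ and $|V_s|=O(1)$.

Write $J_t=J(V_t)$ and $g_t=|\nabla J(V_t)|$. Suppose that
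$$\eta^\gamma<J_t\le c_0,\qquad1+|V_t|\le\eta^{-1/8}.\tag{18}$$
Lemma A.3 gives $g_t\ge c_0\eta^{\gamma+1/8}$. The noise in the factor gradient is $O(\eta^{7/4})$, and the Hessian along the step is $O(\eta^{-1/4})$. Hence
$$J_{t+1}\le J_t-\tfrac12\eta g_t^2,\qquad|V_{t+1}-V_t|\le2\eta g_t.$$
Using Lemma A.3 again,
$$\log\frac{1+|V_{t+1}|}{1+|V_t|}\le\frac{2\eta g_t^2}{c_0J_t}\le\frac4{c_0}\cdot\frac{J_t-J_{t+1}}{J_t}.$$
So $(1+|V_t|)J_t^{4/c_0}$ does not increase. While $J_t>\eta^\gamma$, this keeps $1+|V_t|=O(\eta^{-1/10})$ and preserves (18).

Each such step lowers $J$ by at least a constant times $\eta^{13/10}$. Before time $\eta^{-2}$ there is therefore an iterate with $J_t\le\eta^\gamma$ and $|V_t|=O(\eta^{-1/8})$. This iterate is $\eta$-stable. By the strong Markov property, Theorem 4.1 applies with $\Delta=\eta^\gamma$ from the first stable iterate whose loss is at most $\eta^\gamma$. $\square$

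## C Proof of the Lower Bound

*Proof of Theorem 4.4.* Write $B=(\beta_1,\beta_2,\beta_3)^\top$ and $A=(\alpha_1,\alpha_2,\alpha_3)$. In all three parts, $\alpha_3=\beta_3=0$ throughout. The trajectory is therefore the one for $\omega=0$, whose residuals are
$$z_1=\beta_1\alpha_1,\qquad z_2=\beta_1\alpha_2-1,\qquad z_3=\beta_2\alpha_1-1.$$

*A sublevel set without stationary points.* Direct differentiation gives
$$\alpha_2\partial_{\alpha_2}J=z_2(1+z_2),\qquad\beta_2\partial_{\beta_2}J=z_3(1+z_3),\qquad\beta_1\partial_{\beta_1}J-\alpha_2\partial_{\alpha_2}J=z_1^2.$$
If $J\le1/8$, then $|z_i|\le1/2$, and these identities imply $2J\le4\sqrt R\,|\nabla J|$. Also,
$$|z_1|=\frac{(1+z_2)(1+z_3)}{|\alpha_2\beta_2|}\ge\frac1{2R}.$$
Thus, on $\{J\le1/8\}$,
$$J\ge\frac1{8R^2},\qquad|\nabla J|\ge\frac J{2\sqrt R}\ge\frac1{16R^{5/2}}.\tag{19}$$

*Entering this set.* Substitute $B=B'/\lambda$ and $A=\lambda A'$, and multiply time by $\lambda^2$. The equation for $A'$ then carries a factor $\lambda^{-4}$. As $\lambda\to\infty$, the flow converges on bounded intervals to the least-squares flow in $B'$ with $A'=(1,3,0)$ fixed. That problem has minimum $1/20$. For large fixed $\lambda$, gradient flow therefore reaches $J\le1/16$ in finite time.

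*Part (a).* Along the flow, Cauchy–Schwarz gives $\sqrt{R(t)}\le\sqrt{R_0}+\sqrt{tJ(V_0)}$. By (19), eventually $\dot J\le-cJ^2/(1+t)$ for some $c>0$. Hence $J\to0$, and (19) forces $R\to\infty$.

*Part (b).* With probability tending to one, $|\xi_t|\le\eta^{7/2}$ for all $t\le\eta^{-7}$. On this event the iterates track the flow and reach $J\le1/8$ in $O(1/\eta)$ steps.

Suppose that $J(V_t)\le1/8$ and $\eta\|D(V_t)\|^2\le2-s/2$. Each of $\alpha_1,\alpha_2,\beta_1,\beta_2$ is an entry of $D(V_t)$, so $R_t\le8/\eta$. By (19), $g_t:=|\nabla J(V_t)|\ge c\eta^{5/2}$. The noise in the factor gradient is $O(\eta^3)=o(g_t)$.

The step has length $O(\sqrt\eta)$. Along it the residual is $O(1)$ and the Hessian norm is at most $(2-s/2)/\eta+O(1)$. Therefore, for small $\eta$,
$$J(V_{t+1})\le J(V_t)-\tfrac s8\eta g_t^2\le J(V_t)-c's\eta^6.$$
This cannot continue until time $\eta^{-7}$. At some earlier step, $J\le1/8$ and $\|D\|^2>(2-s/2)/\eta$. At that step $R_t\ge\|D\|^2$, because $\|\mathcal A\|=1$, and $\|\nabla^2J\|\ge\|D\|^2-O(1)$.

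*Part (c).* With $\sigma=0$, part (b) gives a step with $R_t\ge1/\eta$. For the loss $F_\omega$, at that step,
$$\partial^2_{\alpha_3}J+\partial^2_{\beta_3}J=\omega^2R_t.$$
One of these diagonal Hessian entries is at least $\omega^2/(2\eta)$. $\square$

## D Comparison with Existing LoRA Convergence Theory

The table lists constant-stepsize guarantees that do not assume bounded factors. Problem constants and the confidence level are fixed.

| Result | Loss | Noise | Certified horizon | Stationarity guarantee |
|---|---|---|---|---|
| Anonymous (2026), Cor. 4.3 | Sub-quadratic generalized smooth | None | $O(\eta^{-2})$ | Best iterate |
| Anonymous (2026), Thm. 5.1 | Sub-quadratic generalized smooth | Bounded variance | $O(\eta^{-4/3})$ | Mean over the run |
| Theorem 4.1 | Any least-squares loss | Gaussian labels, $\exp(-\eta^{-c})\le\sigma\le1$ | $\exp(\eta^{-c})$ | Midpoint mean $\widetilde O(\sqrt\eta)$ on every window of length $\eta^{-2}$, if $\sigma\le\eta$ |

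The first two results have explicit constants and end before the curvature can reach $2/\eta$. Theorem 4.1 has non-explicit constants and continues past that time, which Theorem 4.4 shows can arrive after polynomially many iterations.
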